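\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\ex}{{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defs}{Definition}

\begin{document}

\title{The Quantum Chernoff Bound is Attainable\\ Under Strong Asynchronism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study asynchronous communication over classical-quantum channels with finitely many inputs and finite-dimensional outputs. A burst of $N$ identical states that arrives at an unknown time can be detected on line with the false-alarm and miss exponents of the quantum Chernoff and Hoeffding bounds, provided that the alarm may come $N$ steps after the burst ends. For full-rank states that do not commute, the Chernoff bound cannot be attained without a wait proportional to $N$, even though only noise arrives during the wait.

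We use this to determine the largest asynchronism exponent of every such channel in the limit of low rate, and at all rates when the noise state is singular. In the remaining cases we determine it within a factor of two. Training-based schemes whose detector commits at the end of the preamble lose a constant factor at all rates, if the output states have full rank and the best preamble state is unique and does not commute with the noise.
\end{abstract}

\section{Model and Review of Results}\label{model}

Our setting is the asynchronous channel of Tchamkerten, Chandar, and Wornell \cite{TCW}, with quantum outputs. An input $x$ from a finite alphabet $\cX$ produces a state $\rho_x$ on a space of finite dimension $d$. We take this space to be spanned by the supports of the $\rho_x$. A given symbol $\star\in\cX$ stands for silence, and $\sigma\triangleq\rho_\star$ is the noise state. The channel is \emph{singular} if $\sigma$ is not invertible.

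A code has $M\ge2$ equally likely codewords of length $N$. Transmission begins at a time $\nu$ that is uniform on $\{1,\dots,A\}$, independent of the message, and unknown to the receiver. Given the codeword $c$ and the time $\nu$, the outputs are in a product state. Output $\nu+i-1$ is in state $\rho_{c_i}$ for $1\le i\le N$, and all others are in state $\sigma$.

The receiver has a quantum memory. At each step it applies an instrument to its memory and the new output, and either continues or stops and declares a message. It must stop at a time $\tau\le A+N-1$. The rate is $\ln M/\ex(\tau-\nu)^+$. This expectation and the error probability are averaged over the message and $\nu$. We write $\pr_\star$ for probabilities when all outputs are in state $\sigma$.

\begin{defs}[Capacity]
A pair $(R,\alpha)$ is \emph{achievable} if there is a sequence of codes and receivers, indexed by $N$, for which $N^{-1}\ln A\to\alpha$, the lower limit of the rate is at least $R$, and the error probability tends to zero. The capacity $\alpha(R)$ is the supremum of the asynchronism exponents $\alpha$ achievable at rate $R$.
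\end{defs}

A diagonal argument shows that the set of achievable pairs is closed. For $0<s<1$ let
\[
\psi_x(s)\triangleq-\ln\tr\rho_x^s\sigma^{1-s},\qquad
\xi_x\triangleq\sup_{0<s<1}\psi_x(s),\qquad
\bar\xi\triangleq\max_x\xi_x .
\]
Thus $\xi_x$ is the quantum Chernoff distance between $\rho_x$ and $\sigma$. It is at most the relative entropy $D(\rho_x\|\sigma)$. For a distribution $P$ on $\cX$ let $\rho_P\triangleq\sum_xP(x)\rho_x$ and
\[
\chi(P)\triangleq\sum_xP(x)D(\rho_x\|\rho_P),\qquad
D(P)\triangleq\sum_xP(x)D(\rho_x\|\sigma)=\chi(P)+D(\rho_P\|\sigma).
\]
The synchronous capacity is $C=\max_P\chi(P)$ \cite{Hol,SW}. We assume $C>0$.

When all the states commute, this is the classical model. There, a missed codeword typically costs a delay of order $A$, so misses and false alarms must both have probability about $1/A$. The bounds of \cite{TCW13} accordingly give $\alpha(R)\to\bar\xi$ as $R\to0$, and $\alpha(R)=\bar\xi$ for singular channels. For other channels those bounds do not meet in general. In \cite{CTW}, which is our starting point, training-based schemes are shown to satisfy $\alpha\le(1-R/C)\bar\xi$, whereas $\alpha(C)$ is usually positive. Variants of the model in which rare long delays are not penalized are solved in \cite{CTT,Pol}.

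The classical achievability proofs slide a test along the outputs and apply the union bound. For a \emph{known} window, the optimal quantum error exponents are given by the quantum Chernoff \cite{Aud,NS} and Hoeffding \cite{Hay,Nag} bounds. The optimal test cannot simply be slid, however. A test on a window that covers part of the signal disturbs it, and gentle measurement and quantum union bounds \cite{Win,Gao} do not control this disturbance at the level $1/A$. Even off line, testing one state against two alternatives can have a smaller Chernoff exponent than either pairwise test \cite{MSW}.

The closest quantum result we know of is due to Fanizza, Hirche, and Calsamiglia \cite{FHC}. They find the optimal mean delay for detecting a permanent change, and attain it by measuring consecutive blocks and processing the outcomes classically. We will see that this method falls short of the Chernoff bound. Minimum-error localization of a transient quantum change is studied in \cite{CM}.

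Section~\ref{burst} contains the main result: an unknown arrival time costs nothing in the error exponents, provided that the detector may wait. Section~\ref{cap} derives the consequences for capacity, and Section~\ref{train} those for training.

\section{Detecting a Burst at an Unknown Time}\label{burst}

A \emph{detector} is a receiver that only decides when to stop, and that is allowed never to stop. Fix a state $\rho$, and define $\psi$ and $\xi$ for the pair $(\rho,\sigma)$ as above. Under $\pr_k$, outputs $k,\dots,k+N-1$ are in state $\rho$ and all others are in state $\sigma$.

\begin{defs}[Lookahead]
Exponents $\alpha,\beta>0$ are \emph{attainable with lookahead} $\Delta\ge0$ if there are detectors $\tau_N$ such that, with $A=\lceil e^{\alpha N}\rceil$, we have $\pr_\star(\tau_N\le A)\to0$ and
\[
\max_{k\le A}\ \pr_k\big(\tau_N\ge k+N+\lfloor\Delta N\rfloor\big)\le e^{-\beta N}
\]
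for all large $N$.
\end{defs}

\begin{thm}\label{main}
Let $\Psi(\alpha,\beta)\triangleq\sup_{0<s<1}[\psi(s)-s\beta-(1-s)\alpha]$. If $\Psi(\alpha,\beta)>0$, then $(\alpha,\beta)$ is attainable with lookahead $1$. If $\Psi(\alpha,\beta)<0$, it is not attainable with any lookahead. In particular, the supremum of the $\alpha$ for which $(\alpha,\alpha)$ is attainable with lookahead $1$ is $\xi$.
\end{thm}

This is the Hoeffding region for a single test of $\rho^{\otimes N}$ against $\sigma^{\otimes N}$. If $\rho$ and $\sigma$ commute, the sliding likelihood ratio test attains it with no lookahead. One might expect the same in general, since the outputs after the burst are pure noise. The next theorem shows otherwise.

\begin{thm}\label{wait}
Let $\rho$ and $\sigma$ be positive definite, with $\rho\sigma\ne\sigma\rho$. Let $s\in(0,1)$ maximize $\psi$, let $\Lambda$ satisfy $\Lambda^{-1}\sigma\le\rho\le\Lambda\sigma$, and put
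\[
g\triangleq\ln\frac{\tr\rho^s\sigma^{1-s}}{\tr\,(\rho^{s/2}\sigma^{(1-s)/2})^2},\qquad
v\triangleq\frac{g}{g+2\ln\Lambda}.
\]
Then $0<v<1$, and every pair attainable with lookahead $\Delta<v$ satisfies
\[
\min\{\alpha,\beta\}\le(1-v+\Delta)\,\xi<\xi .
\]
\end{thm}

A detector that applies one fixed measurement to consecutive blocks faces a classical problem, and so gains nothing from lookahead. For the states of Theorem~\ref{wait}, it is therefore limited to $\min\{\alpha,\beta\}\le(1-v)\xi$, whatever the block length.

The proof of Theorem~\ref{main} runs the classical sliding test on outcomes that cannot actually be measured. The resulting operator is not Hermitian and does not define a detector. It does bound every feasible point of the semidefinite program that is dual to the design of a detector, and this is enough.

\subsection*{Preliminaries}

For every detector there are operators $S_j$ on the first $j$ outputs such that $\pr(\tau>j)=\tr S_j\varrho$ when those outputs are in state $\varrho$. They satisfy
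\begin{equation}\label{surv}
S_0=1,\qquad 0\le S_j\le S_{j-1}\otimes1 .
\end{equation}
Conversely, given \eqref{surv}, choose contractions $V_j$ with $V_j(S_{j-1}^{1/2}\otimes1)=S_j^{1/2}$. At step $j$ take a fresh flag qubit. If the previous flag is $1$, set the new flag to $1$. Otherwise apply the isometry
\[
V_j\otimes\ket0+(1-V_j^*V_j)^{1/2}\otimes\ket1 .
\]
The time of the first flag equal to $1$ has the required law. Each step extends to a unitary in which earlier flags serve only as controls. Reading a flag therefore commutes with all later steps.

Next let $\hat\rho=\sum_\lambda\lambda\Phi_\lambda$ and $\hat\sigma=\sum_\mu\mu\Pi_\mu$ be the spectral decompositions of two states on a space $\cK$, with zero eigenvalues included. Let $\cY$ be the set of pairs $y=(\lambda,\mu)$, and define
\[
p(y)\triangleq\lambda\tr\Pi_\mu\Phi_\lambda,\qquad
q(y)\triangleq\mu\tr\Pi_\mu\Phi_\lambda,\qquad
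\Gamma_y\triangleq\Pi_\mu\Phi_\lambda .
\]
Here $p$ and $q$ are the distributions of Nussbaum and Szko{\l}a \cite{NS}, and $\sum_yp(y)^sq(y)^{1-s}=\tr\hat\rho^s\hat\sigma^{1-s}$. The $\Gamma_y$ are the operators of the Kirkwood--Dirac quasiprobability \cite{Kir,Dir}. They are contractions, they sum to the identity, and
\begin{equation}\label{kd}
\tr\Gamma_y\hat\rho\,\Gamma_y^*=p(y),\qquad
\tr\hat\sigma\,\Gamma_y\Gamma_{y'}^*=q(y)\,\mathbf 1\{y=y'\}.
\end{equation}

Take $L$ copies of $\cK$, called \emph{blocks}. Let $\ket\Sigma$ be a purification of $\Sigma\triangleq\hat\sigma^{\otimes L}$. For $f:\cY^L\to\mathbb R$ put
\[
\Gamma[f]\triangleq\sum_{y_1,\dots,y_L}f(y_1,\dots,y_L)\,\Gamma_{y_1}\otimes\dots\otimes\Gamma_{y_L},\qquad
\bra f\triangleq\bra\Sigma\,\Gamma[f].
\]
The constant function $1$ gives $\bra\Sigma$. By \eqref{kd},
\begin{equation}\label{iso}
\langle f|f'\rangle=\ex_{q^L}[ff'] ,
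\end{equation}
so the norm of $\ket f$ is the $L^2(q^L)$ norm $\|f\|$. If $f$ depends only on some of the coordinates, then $\Gamma[f]$ acts only on the corresponding blocks. Consequently
\begin{equation}\label{fact}
\bra{ff'}=\bra{f'}\,\Gamma[f]\quad\text{if $f$ and $f'$ depend on disjoint sets of coordinates.}
\end{equation}

Finally, let $\hat\rho=\rho_{c_1}\otimes\dots\otimes\rho_{c_n}$ and $\hat\sigma=\sigma^{\otimes n}$, where $n\le N$. Then $|\cY|$ is bounded by a polynomial in $N$. Moreover, $p$ and $q$ arise from product distributions by merging strings with equal likelihood ratios. Suppose that each $x$ occurs $\theta_xN+o(N)$ times in $c$ and that every $\psi_x$ is finite. The classical Chernoff theorem, in the form given by the method of types \cite{CK}, then says that
\begin{equation}\label{chern}
\frac1N\ln\sum_y\min\{e^{\beta N}p(y),e^{\alpha N}q(y)\}\ \longrightarrow\
-\sup_{0<s<1}\Big[\sum_x\theta_x\psi_x(s)-s\beta-(1-s)\alpha\Big].
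\end{equation}

\subsection*{A Union Bound for Sequential Detection}

The detectors in this subsection receive $L$ blocks, one at a time. Fix integers $1\le J\le J'$, numbers $a,b>0$ and $0<\delta\le1$, and a set $\cA\subset\cY^J$ with
\[
q^J(\cA)\le a,\qquad p^J(\cA^c)\le b .
\]
A \emph{window} is a set of $J$ consecutive blocks. A \emph{target} is a pair $(j,\varrho)$, where $j\le L$ is a deadline and $\varrho$ is a state of blocks $1,\dots,j$. We use two kinds.
\begin{itemize}
\item A target is \emph{slow} if $\varrho$ has marginal $\hat\rho^{\otimes J}$ on a window that ends at or before block $j-J+1$.
\item A target is \emph{fast} if there is an operator $0\le T\le1$, acting on at most $J'$ consecutive blocks among the first $j$, with $\tr T\Sigma\le a$ and $\tr(1-T)\varrho\le\delta^2$.
\end{itemize}
Fast targets are needed only in Section~\ref{cap}.

\begin{prop}\label{union}
Consider a list of at most $G$ slow and fast targets, where $G\ge L$ and $GJ'a\le\delta^2$. Let $\kappa\triangleq|\cY|^{3J}$. Then there is a single detector such that $\tr S_L\Sigma\ge1-12\delta$, and such that each target $(j,\varrho)$ in the list satisfies
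\[
\tr S_j\varrho\le
\begin{cases}
12\kappa^2b/\delta&\text{if it is slow,}\\
12\delta&\text{if it is fast.}
\end{cases}
\]
\end{prop}

As in Li's bound for multiple hypotheses \cite{Li}, the loss $\kappa$ only counts distinct eigenvalues. The description of sequential strategies by semidefinite programs is standard \cite{GW}.

\begin{IEEEproof}
Denote the targets by $(j_i,\varrho_i)$. Let $w_i=\delta^2/(\kappa^2b)$ for slow targets and $w_i=1$ for fast ones. It suffices to find operators satisfying \eqref{surv} with
\[
\tr S_L\Sigma-\max_iw_i\tr S_{j_i}\varrho_i\ge1-12\delta .
\]
By the minimax theorem, we may fix a probability vector $\pi$, put $\omega_i=\pi_iw_i\varrho_i$, and show that
\begin{equation}\label{primal}
\max_S\Big[\tr S_L\Sigma-\sum_i\tr S_{j_i}\omega_i\Big]\ge1-12\delta .
\end{equation}

\emph{Step 1: the dual program.}
Let $\Omega_j=\sum_{i:j_i=j}\omega_i$. The program \eqref{primal} is strictly feasible, as $S_j=2^{-j}\cdot1$ shows. Attach a multiplier $Z_j\ge0$ to the constraint $S_j\le S_{j-1}\otimes1$. By strong duality, the maximum equals the infimum of $\tr Z_1$ subject to
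\begin{equation}\label{dual}
\Sigma\le Z_L+\Omega_L,\qquad \tr_{j+1}Z_{j+1}\le Z_j+\Omega_j\quad(1\le j<L),
\end{equation}
where $\tr_{j+1}$ is the partial trace over block $j+1$. Fix a feasible $Z$, and fix purifications $\ket{Z_j}$ and $\ket{\omega_i}$ of these positive operators.

\emph{Step 2: a causal decomposition.}
We claim that there are operators $U$ and $W_i$ with
\begin{equation}\label{dec}
\ket\Sigma=U\ket{Z_1}+\sum_iW_i\ket{\omega_i},\qquad UU^*+\sum_iW_iW_i^*\le1 .
\end{equation}
Here $W_i$ is the identity on blocks $1,\dots,j_i$, tensored with a map from the purifying space of $\omega_i$ to the later blocks and the purifying space of $\Sigma$.

Recall that $XX^*\le YY^*$ implies $X=YV$ for some contraction $V$ \cite{Dou}. Identify bipartite vectors with matrices. If the marginal of one vector is dominated by that of another, then the first is obtained from the second by a contraction on the purifying space.

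The direct sum of $\ket{Z_j}$ and the vectors $\ket{\omega_i}$ with $j_i=j$ purifies $Z_j+\Omega_j$. Regard block $j+1$ as part of the purifying space of $\ket{Z_{j+1}}$. Then \eqref{dual} gives
\[
\ket{Z_{j+1}}=U_j\ket{Z_j}+\sum_{i:j_i=j}W_i'\ket{\omega_i},\qquad
U_jU_j^*+\sum_{i:j_i=j}W_i'W_i'^*\le1 ,
\]
where all these operators are the identity on blocks $1,\dots,j$. The same holds for $j=L$ with $\ket\Sigma$ on the left. Substituting repeatedly yields \eqref{dec}, with $U=U_L\cdots U_1$ and $W_i=U_L\cdots U_{j_i+1}W_i'$.

If $B$ acts on blocks $1,\dots,j_i$, then $BW_i=W_iB$. Hence, for every vector $\ket h$,
\begin{equation}\label{cs}
|\bra hBW_i\ket{\omega_i}|\le\|W_i^*\ket h\|\;\|B\ket{\omega_i}\| .
\end{equation}

\emph{Step 3: the classical sliding test.}
Say that a window $I$ \emph{fires} on $y\in\cY^L$ if $y_I\in\cA$. Let $\phi$ be the indicator that no window fires, and let $u_i=\|W_i^*\ket\phi\|$. By \eqref{iso}, \eqref{dec}, and the classical union bound,
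\begin{equation}\label{phi}
\langle\phi|\Sigma\rangle=\ex_{q^L}\phi\ge1-La\ge1-\delta,\qquad\sum_iu_i^2\le\|\phi\|^2\le1 .
\end{equation}
We show that every target satisfies
\begin{equation}\label{each}
|\bra\phi W_i\ket{\omega_i}|\le\sqrt{\pi_i}\,\big(\delta u_i+4\sqrt{J'a}\big).
\end{equation}

Consider a slow target, with window $I$. Divide the windows into three classes. The first consists of those that meet $I$. Their union $\hat I$ has at most $3J$ blocks, all among the first $j_i$. This is the only place where the lookahead is used. The second class consists of the other windows that meet $\hat I$, and the third of the rest. Each of the first two classes has at most $2J$ members. Let $\phi_1,\phi_2,\phi_3$ be the indicators that no window of the respective class fires. Then
\[
\phi=\phi_1\phi_3-f,\qquad f\triangleq\phi_1(1-\phi_2)\phi_3 .
\]
For $z\in\cA^c$ let $\Gamma_z=\Gamma_{z_1}\otimes\dots\otimes\Gamma_{z_J}$ act on $I$. By \eqref{kd},
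\begin{equation}\label{small}
\|\Gamma_z\ket{\omega_i}\|=\sqrt{\pi_iw_i\,p^J(z)}\le\delta\sqrt{\pi_i}/\kappa .
\end{equation}

By \eqref{fact}, $\bra{\phi_1\phi_3}=\bra{\phi_3}\Gamma[\phi_1]$. The operator $\Gamma[\phi_1]$ acts on $\hat I$. It is a sum of at most $\kappa$ terms, each a contraction times some $\Gamma_z$ with $z\in\cA^c$. Also $\|\phi_3-\phi\|^2\le4Ja$. So \eqref{cs} and \eqref{small} give
\[
|\bra{\phi_1\phi_3}W_i\ket{\omega_i}|\le\big(u_i+2\sqrt{Ja}\big)\,\delta\sqrt{\pi_i}.
\]

For the other term, write $f=\sum_{z\in\cA^c}\mathbf 1\{y_I=z\}f_z$, where $f_z$ does not depend on $y_I$. Since $\phi_2$ does not depend on $y_I$ either, $0\le f_z\le1-\phi_2$, and so $\|f_z\|^2\le2Ja$. By \eqref{fact}, $\bra f=\sum_z\bra{f_z}\Gamma_z$. Therefore
\[
|\bra fW_i\ket{\omega_i}|\le\sqrt{2Ja}\;\delta\sqrt{\pi_i}.
\]
The last two bounds prove \eqref{each} for slow targets.

Now consider a fast target, with test $T$. Let $\phi'$ be the indicator that no window disjoint from the blocks of $T$ fires. Then $\|\phi'-\phi\|^2\le2J'a$. The operators $T$ and $\Gamma[\phi']$ act on different blocks of the product state $\Sigma$, so $\|T\ket{\phi'}\|^2=\|\phi'\|^2\tr T^2\Sigma\le a$. Writing $1=(1-T)+T$ and using \eqref{cs}, we get
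\[
|\bra\phi W_i\ket{\omega_i}|\le u_i\|(1-T)\ket{\omega_i}\|+\|T\ket\phi\|\sqrt{\pi_i}
\le\sqrt{\pi_i}\big(\delta u_i+\sqrt a+\sqrt{2J'a}\big).
\]
This proves \eqref{each} for fast targets.

\emph{Step 4: conclusion.}
Apply $\bra\phi$ to \eqref{dec}. By \eqref{phi}, \eqref{each}, and the Cauchy--Schwarz inequality,
\[
1-\delta\le\sqrt{\tr Z_1}+\delta+4\sqrt{GJ'a}\le\sqrt{\tr Z_1}+5\delta .
\]
Hence $\tr Z_1\ge1-12\delta$ for every feasible $Z$, which proves \eqref{primal}.
\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{main}}

Suppose that $\Psi(\alpha,\beta)>0$. Group the outputs into blocks of length $\ell=\lceil\sqrt N\rceil$, and take $\hat\rho=\rho^{\otimes\ell}$, $\hat\sigma=\sigma^{\otimes\ell}$, and $J=J'=\lfloor N/\ell\rfloor-1$. Then $|\cY|\le(\ell+1)^{2d}$, so $\kappa=e^{o(N)}$. Let $\cA=\{z:e^{\beta N}p^J(z)\ge e^{\alpha N}q^J(z)\}$. For a suitable $s$, some $\gamma>0$, and all large $N$,
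\[
e^{\alpha N}q^J(\cA)+e^{\beta N}p^J(\cA^c)\le e^{N(s\beta+(1-s)\alpha)-J\ell\psi(s)}\le e^{-\gamma N}.
\]
A burst that starts at time $k$ contains a window, and the next $J-1$ blocks end before time $k+2N$. Each $k\le A$ thus gives a slow target. Apply Proposition~\ref{union} with $L=G=A+2N$, $a=e^{-(\alpha+\gamma)N}$, $b=e^{-(\beta+\gamma)N}$, and $\delta=1/N$. This proves the first claim.

We prove the converse under a weaker hypothesis, which will be useful later. Let $c$ be a word of length $n\le N$, defined for infinitely many $N$. Let $\pr_{c,k}$ refer to $c$ being sent from time $k$. For $\alpha,\beta>0$, call $c$ \emph{$(\alpha,\beta)$-detectable with wait $h=h_N$} if there are integers $A'\ge e^{\alpha N-o(N)}$ and detectors such that
\begin{equation}\label{weak}
\pr_\star(\tau\le A'+n+h)\le\frac12,\qquad
\frac1{A'}\sum_{k\le A'}\pr_{c,k}(\tau\ge k+n+h)\le e^{-\beta N+o(N)}.
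\end{equation}
The wait may grow arbitrarily fast. Attainability implies \eqref{weak} with $A'=\lfloor A/2\rfloor$, so the next lemma completes the proof of Theorem~\ref{main}.

\begin{lem}\label{conv}
Suppose that $c$ is $(\alpha,\beta)$-detectable with some wait, that each $x$ occurs $\theta_xN+o(N)$ times in $c$, and that every $\psi_x$ is finite. Then
\[
\sup_{0<s<1}\Big[\sum_x\theta_x\psi_x(s)-s\beta-(1-s)\alpha\Big]\ge0 .
\]
In particular, $\min\{\alpha,\beta\}\le\sum_x\theta_x\xi_x$.
\end{lem}

\begin{IEEEproof}
Let $\hat\rho$ be the output state of $c$, let $\hat\sigma=\sigma^{\otimes n}$, and let $L=\lfloor A'/N\rfloor$. Some residue class modulo $N$ contains $L$ starting times whose average miss probability in \eqref{weak} is at most $\epsilon=e^{-\beta N+o(N)}$. Treat the corresponding $L$ disjoint intervals as blocks, and put noise everywhere else. The event $\{\tau>A'+n+h\}$ defines an operator $0\le S\le1$ on these blocks with
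\[
\tr S\Sigma\ge\tfrac12,\qquad\frac1L\sum_j\tr S\Sigma_j\le\epsilon ,
\]
where $\Sigma_j$ is $\Sigma$ with its $j$th factor replaced by $\hat\rho$.

Fix $y=(\lambda,\mu)$ for which $p=p(y)$ and $q=q(y)$ are positive. Let $B_j$ be $\Phi_\lambda\Pi_\mu$ acting on block $j$, and let $X=(Lq)^{-1}\sum_jB_j\Sigma^{1/2}$. By \eqref{iso}, the squared Hilbert--Schmidt norm $\|X-\Sigma^{1/2}\|_2^2$ is the variance of $(Lq)^{-1}\sum_j\mathbf 1\{y_j=y\}$ under $q^L$. This is at most $1/(Lq)$.

We also have $B_j\Sigma^{1/2}=\sqrt{q/p}\;\Sigma_j^{1/2}B_j$ and
\[
|\tr\Sigma^{1/2}S\Sigma_j^{1/2}B_j|\le\|B_j\Sigma^{1/2}\|_2\,\|S\Sigma_j^{1/2}\|_2\le\sqrt{q\tr S\Sigma_j}.
\]
Therefore
\[
\tfrac12\le\tr S\Sigma\le\|X-\Sigma^{1/2}\|_2+|\tr\Sigma^{1/2}SX|\le(Lq)^{-1/2}+(\epsilon/p)^{1/2}.
\]
So $\min\{Lq(y),p(y)/\epsilon\}\le16$ for every $y$. Sum over the polynomially many $y$ and compare with \eqref{chern}.
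\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{wait}}

The numerator in the definition of $g$ exceeds the denominator by $\frac12\|[\rho^{s/2},\sigma^{(1-s)/2}]\|_2^2$, so $g>0$. (The denominator is the $z=2$ member of the family studied in \cite{AD}.) Since $\Lambda>1$, we get $0<v<1$. The rest of the theorem follows from the next lemma.

\begin{lem}\label{short}
Let $\rho,\sigma$ be as in Theorem~\ref{wait}, let $0\le\Delta<v$, and let $\theta>0$. If a run of $n=\theta N+o(N)$ copies of $\rho$ is $(\alpha,\beta)$-detectable with wait $\lfloor\Delta n\rfloor$, then $\min\{\alpha,\beta\}\le\theta(1-v+\Delta)\xi$.
\end{lem}

\begin{IEEEproof}
We turn the detector into a test with an inconclusive outcome, of the kind considered in \cite{JR}, and show that this test is too good to exist. After rescaling the exponents and lowering the larger one, we may assume that $n=N$ and $\alpha=\beta$. Suppose that $\alpha>(1-v'+\Delta)\xi$ for some $v'\in(\Delta,v)$. Put $h=\lfloor\Delta N\rfloor$, $u=\lfloor v'N\rfloor$, and $n'=N-u+h$.

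For a starting time $k$, let $j_1=k+N+h-1$ and $j_2=j_1+u$. By \eqref{weak}, averaging over $k\le A'-u$ produces a $k$ for which
\[
\epsilon\triangleq\pr_k(\tau>j_1)+\pr_{k+u}(\tau>j_2)+\pr_\star(k+u\le\tau\le j_2)\le e^{-\alpha N+o(N)}.
\]
Here the third term has average at most $(N+h)/(A'-u)$.

Define a measurement on $n'$ systems as follows. Prepare the detector in the state it has after $k+u-1$ noise outputs, conditioned on not having stopped. This event has probability at least $1/2$. Feed it the $n'$ systems, which occupy times $k+u,\dots,j_1$. Then feed it $u-h$ copies of $\rho$ and $h$ copies of $\sigma$. Let $T_1$, $T_?$, and $T_0$ be the measurement operators of the events $\{\tau\le j_1\}$, $\{j_1<\tau\le j_2\}$, and $\{\tau>j_2\}$. Then
\begin{equation}\label{four}
\tr\sigma^{\otimes n'}T_1\le2\epsilon,\quad
\tr\rho^{\otimes n'}T_0\le2\epsilon,\quad
\tr\sigma^{\otimes n'}T_?\le2\Lambda^{u-h}\epsilon,\quad
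\tr\rho^{\otimes n'}T_?\le2\Lambda^{u+h}\epsilon .
\end{equation}
The first two bounds are immediate. The third uses $\rho\le\Lambda\sigma$ at the $u-h$ added copies. For the fourth, the states under $\pr_{k+u}$ and $\pr_k$ differ in $u+h$ of the first $j_1$ positions, so $\pr_{k+u}(\tau>j_1)\le\Lambda^{u+h}\pr_k(\tau>j_1)$.

Take $\hat\rho=\rho^{\otimes n'}$ and $\hat\sigma=\sigma^{\otimes n'}$. By \eqref{chern}, some $y=(\lambda,\mu)$ has both $p=p(y)$ and $q=q(y)$ at least $e^{-n'\xi-o(N)}$. By our assumption on $\alpha$, both $\epsilon/p$ and $\epsilon/q$ tend to zero. Let
\[
B=\Phi_\lambda\Pi_\mu,\qquad B'=\Phi_\lambda T_?\Pi_\mu,\qquad t=\|B\|_2^2 ,
\]
so that $p=\lambda t$ and $q=\mu t$. All norms below are Schatten norms. Since $\lambda\Phi_\lambda\le\hat\rho$ and $\mu\Pi_\mu\le\hat\sigma$, the bounds \eqref{four} give, for large $N$,
\begin{align*}
\|B-B'\|_2&\le\|T_1\Pi_\mu\|_2+\|\Phi_\lambda T_0\|_2\le\sqrt{2\epsilon t/q}+\sqrt{2\epsilon t/p}\le\sqrt t/2,\\
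\|B'\|_1&\le\|\Phi_\lambda T_?^{1/2}\|_2\,\|T_?^{1/2}\Pi_\mu\|_2\le2\Lambda^u\epsilon t/\sqrt{pq}\le\Lambda^ut .
\end{align*}
Next, $\lambda^{s/4}\mu^{(1-s)/4}B=\Phi_\lambda(\rho^{s/4}\sigma^{(1-s)/4})^{\otimes n'}\Pi_\mu$, and $\|\rho^{s/4}\sigma^{(1-s)/4}\|_4^4=e^{-\xi-g}$. Hence
\[
\|B\|_4^4\le\frac{t\,e^{-n'(\xi+g)}}{p^sq^{1-s}}\le t\,e^{-gn'+o(N)}.
\]
Combining the three estimates with H\"older's inequality, we obtain
\[
\frac t2\le|\tr B^*B'|\le\|B\|_4\|B'\|_{4/3}\le\|B\|_4\|B'\|_1^{1/2}\|B'\|_2^{1/2}
\le t\,\Lambda^{u/2}e^{-gn'/4+o(N)}.
\]
It follows that $g(1-v'+\Delta)\le2v'\ln\Lambda$. This implies $v'\ge v$, a contradiction.
\end{IEEEproof}

\section{Asynchronous Capacity}\label{cap}

For a nonsingular channel define
\[
\alpha_1(R)\triangleq\max\{D(P)-R:\ \chi(P)\ge R\}.
\]
This is the quantum form of the false-alarm constraint of \cite{TCW13,CTT,Pol}.

\begin{thm}\label{capthm}
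Let $0<R\le C$. For a singular channel, $\alpha(R)=\bar\xi$. For a nonsingular channel,
\[
\max\Big\{\Big(1-\frac RC\Big)\bar\xi,\ \frac{\alpha_1(R)\,\bar\xi}{\alpha_1(R)+\bar\xi}\Big\}
\ \le\ \alpha(R)\ \le\ \min\{\alpha_1(R),\bar\xi\}.
\]
\end{thm}

\begin{cor}\label{capcor}
For every channel, $\alpha(R)\to\bar\xi$ as $R\to0$. For a nonsingular channel, $\alpha(R)$ is at least half of $\min\{\alpha_1(R),\bar\xi\}$, and $\alpha(C)>0$ if and only if $\sigma$ differs from the capacity-achieving output state.
\end{cor}

\begin{IEEEproof}[Proof of Corollary~\ref{capcor}]
The first two claims follow from the two lower bounds. For the last, all capacity-achieving $P$ give the same $\rho_P$, by strict concavity of entropy, and $\alpha_1(C)=D(\rho_P\|\sigma)$.
\end{IEEEproof}

The receiver that achieves these exponents has three tasks. It must usually stop as soon as the data have arrived. It must almost never lose the codeword. It must also leave the data intact for decoding. Fast and slow targets take care of the first two tasks. For the third, the receiver runs its detector coherently and reads the result only at selected times.

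\subsection*{Proof of Theorem~\ref{capthm}: Achievability}

Let $x^*$ maximize $\xi_x$. Since $C>0$, we have $\rho_{x^*}\ne\sigma$.

\begin{lem}\label{ach}
Let $P$ be a distribution on $\cX$, and let $0<\zeta<1$, $\zeta\le\theta\le1$, and $r,\alpha>0$. Suppose that
\[
r<\zeta\chi(P),\qquad
\alpha<(1-\zeta)\bar\xi,\qquad
\alpha+r<\zeta D(P)+(\theta-\zeta)D(\rho_{x^*}\|\sigma),
\]
with the convention $0\cdot\infty=0$. Then $(r/\theta,\alpha)$ is achievable.
\end{lem}

The lower bounds follow from three choices of parameters, together with the closedness of the achievable set. Let $0<R'<R$.
\begin{itemize}
\item For a singular channel, take $P$ of full support with $\chi(P)>R'$, so that $D(P)=\infty$. Take $r=\zeta R'$ and let $\theta=\zeta\to0$.
\item For the first nonsingular bound we may assume $R<C$. Take a capacity-achieving $P$, $\theta=1$, $r=R$, and $\zeta\downarrow R/C$. Use $D(P)\ge C$ and $D(\rho_{x^*}\|\sigma)\ge\bar\xi$.
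\item For the second we may assume $\alpha_1(R)>0$. Take $P$ attaining $\alpha_1(R)$, $\theta=\zeta=\bar\xi/(\alpha_1(R)+\bar\xi)$, and $r=\zeta R'$.
\end{itemize}

\begin{IEEEproof}[Proof of Lemma~\ref{ach}]
Let $A=\lceil e^{\alpha N}\rceil$, $M=\lceil e^{rN}\rceil$, and $K=\lceil N^{1/4}\rceil$. Each codeword has three parts.
\begin{itemize}
\item A common \emph{marker} of length $K^2$. For independent uniform signs $e_1,\dots,e_{K^2}$, its $i$th symbol is $x^*$ if $e_i=1$ and $\star$ otherwise.
\item $\lfloor\zeta N\rfloor$ \emph{data} symbols, drawn independently from $P$.
\item A \emph{run} of the symbol $x^*$ that fills the remaining positions.
\end{itemize}
The receiver measures every output whose time $j$ is a multiple of $K$. It uses a fixed measurement whose outcome $Y_j\in\{0,1\}$ has a mean that is larger under $\rho_{x^*}$ than under $\sigma$, say by $2c_0>0$. The other outputs form the \emph{main stream}. Given the message and $\nu$, the main stream is independent of the $Y_j$.

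\emph{Step 1: the marker.}
A time $k$ is \emph{accepted} if $\sum_ie_iY_{k+i-1}\ge c_0K/2$, where the sum is over the $K$ indices $i\le K^2$ for which $K$ divides $k+i-1$. For $k=\nu$, the terms are independent with mean $c_0$. For $k<\nu$, they are martingale differences, because the outputs up to time $k+i-1$ involve only signs of index less than $i$.

Let $\cG$ be the event that $\nu$ is accepted and no time in $[\nu-2N,\nu)$ is. By Azuma's inequality, $\pr(\cG^c)\le(2N+1)e^{-c_0^2K/8}\to0$ on average over the marker.

\emph{Step 2: a decoder and a test for each starting time.}
Fix $\nu=k$. The data symbols that fall in the main stream form a random code of length $\zeta N-o(N)$ and rate below $\chi(P)$. By the random coding theorem of \cite{Hol,SW}, this code has a decoding measurement whose expected error tends to zero.

Let $n=\min\{N,K^2+\lfloor\theta N\rfloor\}$. Consider the main-stream outputs of codeword positions $K^2+1,\dots,n$, and let $\varrho_m$ be their state under message $m$. Put
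\begin{align*}
H_1&=-\zeta\sum_xP(x)\tr\rho_x\ln\rho_x-(\theta-\zeta)\tr\rho_{x^*}\ln\rho_{x^*},\\
H_2&=-\zeta\tr\rho_P\ln\sigma-(\theta-\zeta)\tr\rho_{x^*}\ln\sigma ,
\end{align*}
where $H_2$ may be infinite. By hypothesis there are finite $h_1>H_1$ and $h_2<H_2$ with $h_2-h_1>\alpha+r$.

Let $F$ project onto the span, over all $m$, of the eigenvectors of $\varrho_m$ with eigenvalue at least $e^{-Nh_1}$. Let $\Pi$ project onto the eigenvectors of the noise state of these outputs with eigenvalue at most $e^{-Nh_2}$. Define $T_k=\Pi F\Pi$. Under noise, this test has probability at most
\[
e^{-Nh_2}\tr F\le Me^{-N(h_2-h_1)}\le e^{-(\alpha+\gamma)N}
\]
for some $\gamma>0$ and all large $N$. By the law of large numbers, the expectations of $\tr F\varrho_m$ and $\tr\Pi\varrho_m$ over the codebook tend to $1$. So does that of $\tr T_k\varrho_m$.

These limits are uniform in $k$. We may therefore fix a marker and a codebook for which the marker, the decoder, and the test all fail with vanishing probability, on average over the message and $\nu$. By Markov's inequality there is $\delta\to0$, with $\delta\ge1/N$, such that all but a fraction $\delta$ of the times $k$ satisfy
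\begin{equation}\label{goodk}
\frac1M\sum_m\tr(1-T_k)\varrho_m\le\delta^2 .
\end{equation}

\emph{Step 3: the detector.}
Group the main stream into blocks of $\ell=\lceil\sqrt N\rceil$ outputs. Each block takes at most $2\ell$ time steps to arrive. Choose $J$ with $J\ell=(1-\zeta)N-o(N)$ such that the run always contains $J$ complete blocks. Take $\hat\rho=\rho_{x^*}^{\otimes\ell}$, $\hat\sigma=\sigma^{\otimes\ell}$, and $\cA=\{p^J\ge q^J\}$. Since $\alpha<(1-\zeta)\bar\xi$, we may take $a=b=e^{-(\alpha+\gamma)N}$, after decreasing $\gamma$ if necessary.

For each $k$, the state of the main stream averaged over messages gives a slow target with deadline at most $k+3N$ in channel time. If $k$ satisfies \eqref{goodk}, it also gives a fast target with deadline at most $k+n'$, where $n'=n+2\ell$. Apply Proposition~\ref{union} with $J'=N$ and $L=G=2A+3N$. As before, $\kappa=e^{o(N)}$. We obtain a detector $\tau_0$ on the main stream such that, for large $N$,
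\begin{equation}\label{tau0}
\pr(\tau_0<\nu)\le12\delta,\qquad
\pr(\tau_0>\nu+n')\le13\delta,\qquad
\pr(\tau_0>\nu+3N)\le1/A .
\end{equation}

\emph{Step 4: the receiver.}
Let $\epsilon=\pr(\cG^c)+13\delta$ and $N_0=\lceil N/\sqrt\epsilon\rceil$. The receiver runs the unitary version of $\tau_0$. It reads the latest flag only at the times $k+n'$ with $k$ accepted, and at the multiples of $N_0$. It stops at the first reading equal to $1$, or else at time $A+N-1$. If it stops at $k+n'$ for an accepted $k$, it inverts the unitary and applies the decoder for starting time $k$. Otherwise it declares an arbitrary message.

The readings have the same law as if all the flags were measured. Therefore \eqref{tau0} gives
\[
\ex(\tau-\nu)^+\le n'+\epsilon(3N+N_0)+(A+N)/A=\theta N+o(N),
\]
and the rate is at least $r/\theta-o(1)$.

It remains to bound the error probability. With probability tending to $1$, the event $\cG$ holds, $\nu+n'<A$, and $[\nu,\nu+n']$ contains no multiple of $N_0$. In that case no reading is scheduled in $[\nu,\nu+n')$, and one is scheduled at $\nu+n'$.

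Condition on the message, on $\nu$, and on the $Y_j$. The event that the readings before $\nu$ are $0$ and the reading at $\nu+n'$ is $1$ is a projection $\Theta$ on the flags. Write its probability as $1-\epsilon'$. By \eqref{tau0}, the average of $\epsilon'$ is at most $25\delta$. Let $\varrho$ be the state at time $\nu+n'$ in the absence of readings. The gentle measurement lemma \cite{Win} gives $\|\Theta\varrho\Theta-\varrho\|_1\le\sqrt{8\epsilon'}$. Inverting the unitary on $\varrho$ restores the main stream exactly. The error probability thus exceeds that of the decoder of Step~2 by $o(1)$.
\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{capthm}: Converse}

Let a scheme achieve $(R,\alpha)$ with $R,\alpha>0$. On the event $\{\tau<\nu\}$ the decision is independent of the message, so $\pr(\tau<\nu)\to0$. An error probability below $1/2$ also forces $M\le2|\cX|^N$. Hence
\begin{equation}\label{basic}
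\pr_\star(\tau\le3A/4)\to0,\qquad\ex(\tau-\nu)^+=O(N).
\end{equation}
In particular, some codeword has mean delay $O(N)$. By Markov's inequality it is $(\alpha,\alpha)$-detectable, with $h=A'=\lfloor A/4\rfloor$. If $\bar\xi<\infty$, apply Lemma~\ref{conv} along a subsequence on which the type of this codeword converges. This gives $\alpha\le\bar\xi$.

The remaining bound is the first part of the next lemma, which adapts the classical argument of \cite{TCW13}.

\begin{lem}\label{stein}
Let a scheme achieve $(R,\alpha)$, with $R,\alpha>0$, on a nonsingular channel. Then $\alpha\le\alpha_1(R)$. If all its codewords share their first $\lfloor\eta N\rfloor$ symbols, then also $R\le(1-\eta)C$.
\end{lem}

\begin{IEEEproof}
Fix $\gamma\in(0,1)$. Let $n_0=\lfloor(1+\gamma)\ex(\tau-\nu)^+\rfloor+1$ and $n=\min\{n_0,N\}$. By Markov's inequality, for large $N$ the receiver stops in $[\nu,\nu+n_0)$ and decodes correctly with probability at least $\gamma/3$.

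Insert $n$ given systems into noise at the random time $\nu$. Let $\Upsilon_m$ be the operator on these systems for the event that the receiver stops in $[\nu,\nu+n_0)$ and declares $m$. Let $\varrho_m$ be the output state of the first $n$ symbols of codeword $m$. Then
\[
\sum_m\Upsilon_m\le1,\qquad
\sum_m\tr\sigma^{\otimes n}\Upsilon_m\le\frac{n_0}A,\qquad
\frac1M\sum_m\tr\varrho_m\Upsilon_m\ge\frac\gamma3 .
\]
So there are $Me^{-o(N)}$ messages with $\tr\varrho_m\Upsilon_m\ge\gamma/6$ whose first $n$ symbols have a common type $P_N$. Pass to a subsequence on which $P_N\to P$, $n/N\to\theta$, and $N^{-1}\ln M\to r$.

The sandwiched R\'enyi divergence $\tilde D_z$, for $1<z\le2$, is additive, does not increase under measurement, and tends to $D$ as $z\downarrow1$ \cite{MDSFT,WWY}. For each of these messages and every positive definite state $\omega$, this gives
\[
\tr\omega^{\otimes n}\Upsilon_m\ge(\gamma/6)^{z/(z-1)}\exp\Big(-n\sum_xP_N(x)\tilde D_z(\rho_x\|\omega)\Big).
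\]
Sum over the messages, let $N\to\infty$, and then let $z\downarrow1$. Taking first the infimum over $\omega$, and then $\omega=\sigma$, we find
\[
r\le\theta\chi(P),\qquad r+\alpha\le\theta D(P).
\]
In particular $\theta>0$. The definition of rate gives $r\ge\theta R/(1+\gamma)$. Since $\theta\le1$, it follows that $\chi(P)\ge R/(1+\gamma)$ and $\alpha\le D(P)-R/(1+\gamma)$. Letting $\gamma\to0$ and using compactness proves the first claim.

A common preamble can be absorbed into the operators $\Upsilon_m$. The same argument on the remaining positions gives $r\le(\theta-\eta)^+C$. Hence $R/(1+\gamma)\le(1-\eta/\theta)^+C\le(1-\eta)C$, and we again let $\gamma\to0$.
\end{IEEEproof}

\section{Training-Based Schemes}\label{train}

In the architecture studied in \cite{CTW}, a detector looks for a preamble, and the receiver decodes a fixed time after the detector fires. We use the following version.

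\begin{defs}[Training-based scheme]\label{deftrain}
A scheme is \emph{training-based} if there are $\eta\in[0,1]$ and $\varepsilon>0$ such that the following hold for all large $N$, with $n=\lfloor\eta N\rfloor$.
\begin{itemize}
\item[i.] All codewords share their first $n$ symbols.
\item[ii.] $\tau=\min\{\tau'+N-n,\ A+N-1\}$, where $\tau'$ is the stopping time of a detector.
\item[iii.] $\pr(\tau'\ge\nu+\varepsilon A\mid\tau'\ge\nu+n,\ \nu\le A/4)\ge\varepsilon$, whenever the conditioning event has positive probability.
\end{itemize}
\end{defs}

Condition iii says that the detector commits by the end of the preamble. If it has not fired by then, the codeword is lost with probability bounded away from zero. In \cite{CTW} this property is derived from the other defining conditions, one of which is that the detector looks at a fixed window of outputs. We impose it directly, because measurements on overlapping windows are not independent observations. It excludes detectors that make use of lookahead, such as that of Theorem~\ref{main}.

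\begin{thm}\label{trainthm}
On a nonsingular channel, a training-based scheme that achieves $(R,\alpha)$ with $0<R\le C$ satisfies
\[
\alpha\le(1-R/C)\,\bar\xi .
\]
Suppose in addition that every $\rho_x$ is positive definite, that $\xi_x$ has a unique maximizer $x^*$, and that $\rho_{x^*}$ does not commute with $\sigma$. Then there is $c_1>0$, depending only on the channel, such that
\[
\alpha\le(1-c_1)(1-R/C)\,\bar\xi\le(1-c_1)\,\alpha(R).
\]
\end{thm}

For commuting states the first bound is that of \cite{CTW}. Together with Corollary~\ref{capcor}, it shows that training is suboptimal at high rate on a nonsingular channel, unless possibly when $\sigma$ is the capacity-achieving output state. That bound shows no loss as $R\to0$. The second bound gives a loss that persists in this limit.

\subsection*{Proof of Theorem~\ref{trainthm}}

We may assume $\alpha>0$. By Conditions ii and iii,
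\[
\ex(\tau-\nu)^+\ge\varepsilon\min\{\varepsilon,3/4\}\,A\;\pr(\tau'\ge\nu+n,\ \nu\le A/4).
\]
By \eqref{basic}, the last probability is $O(N/A)$, and $\pr_\star(\tau'\le A/2)\to0$. The event $\{\tau'\ge\nu+n\}$ depends only on the outputs up to the end of the preamble. The preamble is therefore $(\alpha,\alpha)$-detectable with wait $0$.

Pass to a subsequence on which each $x$ occurs $\theta_xN+o(N)$ times in the preamble, so that $\sum_x\theta_x=\eta$. Lemma~\ref{conv} gives $\alpha\le\sum_x\theta_x\xi_x\le\eta\bar\xi$. In particular $\eta>0$. Lemma~\ref{stein} gives $\eta\le1-R/C$, and the first bound follows.

Under the additional assumptions, let $\gamma_0=\bar\xi-\max_{x\ne x^*}\xi_x>0$ and $f=\eta-\theta_{x^*}$. The bound just obtained implies
\begin{equation}\label{t1}
\alpha\le\eta\bar\xi-f\gamma_0 .
\end{equation}
Choose $\gamma_1>0$ such that $\rho_{x^*}\le e^{\gamma_1}\rho_x$ for all $x$. Replacing the preamble by a run of $x^*$ multiplies each miss probability by at most $e^{\gamma_1fN+o(N)}$. Apply Lemma~\ref{short} to $\rho_{x^*}$ with $\Delta=0$. It gives
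\begin{equation}\label{t2}
\alpha\le\eta(1-v)\bar\xi+f\gamma_1 ,
\end{equation}
which also holds trivially if $\alpha\le f\gamma_1$. Multiply \eqref{t1} by $\gamma_1$, multiply \eqref{t2} by $\gamma_0$, and add. We obtain $\alpha\le(1-c_1)\eta\bar\xi$ with $c_1=v\gamma_0/(\gamma_0+\gamma_1)$. The last inequality of the theorem follows from Theorem~\ref{capthm}.
\hfill\IEEEQEDclosed

\section*{Concluding Remarks}

A quantum receiver that does not know when a burst of identical states will arrive can detect it with the same error exponents as one that does. As a result, the quantum Chernoff distance gives the largest asynchronism exponent compatible with a positive rate. For full-rank states that do not commute, the price is time: the detector must be allowed to postpone its decision beyond the end of the burst.

Several questions remain. We do not know the exact exponents for lookahead below $1$, or the least lookahead that attains $\xi$. For nonsingular channels, our bounds on $\alpha(R)$ can differ by a factor of two. Finally, our detector comes from a semidefinite program of very large size and may store all past outputs. It would be valuable to attain the same exponents with an explicit detector whose memory is polynomial in $N$.

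\end{document}
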